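\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{indentfirst}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\polar}{\circ}
\DeclareMathOperator{\Int}{int}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Sharp bounds on switchings in sub-Finsler problems\\ with polygonal control sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Three sub-Finsler problems of step 3 are studied in the case when the control lies in a convex $n$-gon with the origin in its interior. It is proved that any two points are joined by an optimal trajectory with at most $4n-5$ switchings on the Cartan group, and with at most $2n-1$ switchings on the Engel group and in Martinet's problem. For every $n\ge3$, polygons are constructed for which these numbers cannot be lowered. For centrally symmetric $n$-gons the worst case on the Cartan group lies between $3n-O(1)$ and $\frac72n-4$. For smooth strictly convex control sets, it is shown that rotating and oscillating extremals on the Cartan group are never optimal for more than two periods of the generalized pendulum, and that the constant two is sharp.
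\end{abstract}

\section{Introduction}

Suppose that the control $u=(u_1,u_2)$ of a time-optimal problem ranges over a convex compact set $\Omega\subset\R^2$ with $0\in\Int\Omega$. In~\cite{L}, Lokutsievskiy integrated the equations of the maximum principle for five problems of this kind by means of convex trigonometry. Three of them have step 3 and lead to the generalized pendulum equation $\ddot\theta^\polar=\sin_\Omega\theta$. They are the problems
\[
	T\to\min,\qquad \dot x=u_1,\quad \dot y=u_2,\quad u\in\Omega,
\]
with the following additional coordinates.
\begin{enumerate}
	\item Martinet's problem:
	\[ \dot w=-\tfrac12y^2u_1. \]
	\item The Engel group:
	\[ \dot z=\tfrac12(xu_2-yu_1),\quad \dot w=-\tfrac12y^2u_1. \]
	\item The Cartan group:
	\[ \dot z=\tfrac12(xu_2-yu_1),\quad \dot w_1=\tfrac12x^2u_2,\quad \dot w_2=-\tfrac12y^2u_1. \]
\end{enumerate}

For a polygon $\Omega$ it is proved in~\cite{L} that a normal optimal control is piecewise constant unless it stays in one edge of $\Omega$. The number of pieces is not estimated there, and extremals may have arbitrarily many of them. The present paper determines how far this result can be improved. Denote by $N_M(\Omega)$, $N_E(\Omega)$, and $N_C(\Omega)$ the least number $N$ such that in problem 1, 2, and 3, respectively, any point can be steered to any other by some optimal control with at most $N$ switchings. We prove that for every $n\ge3$
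\[
	\max_\Omega N_C(\Omega)=4n-5,\qquad
	\max_\Omega N_E(\Omega)=\max_\Omega N_M(\Omega)=2n-1,
\]
where $\Omega$ runs over all convex $n$-gons with $0\in\Int\Omega$ (Theorems~\ref{thm:upper}, \ref{thm:lower}, \ref{thm:engel}, and~\ref{thm:martinet}). The coefficient 4 requires asymmetry. Over centrally symmetric $n$-gons the maximum of $N_C$ lies between $3n-O(1)$ and $\frac72n-4$ (Theorems~\ref{thm:upper} and~\ref{thm:sym}). We do not determine its exact value.

Uniform bounds on the number of pieces are of interest because of their relation to the growth of nilpotent groups~\cite{BL}. As far as we know, in step 3 they were previously obtained only for squares (see the summary in~\cite[Theorem~10.5.5]{LD}). Barilari, Boscain, Le Donne, and Sigalotti~\cite{BBLS} showed that 6 switchings suffice in Martinet's problem for the $\ell_1$ and $\ell_\infty$ norms. Ardentov, Le Donne, and Sachkov~\cite{ALS1,ALS2} showed that 13 switchings suffice for a square on the Cartan group; Theorem~\ref{thm:upper} gives 10. Both results come from second order conditions, checked for each pattern of switchings. Extremals on the Cartan group with an arbitrary $\Omega$ were also described in~\cite{BZ}.

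Our upper bounds use no second variations. We cut a planar path into arcs and reassemble them without changing the end point in the group. The lower bounds require control of all globally optimal trajectories between two points. On the Cartan group this comes from a sharp inequality for Young diagrams (Proposition~\ref{prop:young}), which also proves a property of staircase paths that was observed numerically in~\cite{ALS1}.

The same tools apply to smooth strictly convex sets $\Omega$. In Section~\ref{sec:periods} we show that a rotating or oscillating extremal on the Cartan group is optimal for at most two periods of the pendulum. The constant 2 cannot be lowered even for smooth norms. For the disc the exact cut time was found by Ardentov and Hakavuori~\cite{AH}, and its ratio to the period is bounded by a constant smaller than 2.

\section{Extremals and their rearrangements}
\label{sec:extremals}

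A trajectory with a given initial point is determined by its planar \emph{path} $\gamma=(x,y)$. Two paths with common ends lead to the same point of the Cartan group if and only if they give the same values to the integrals
\begin{equation}
\label{eq:moments}
	\int y\,dx,\qquad \int y^2\,dx,\qquad \int xy\,dx.
\end{equation}
For the Engel group only the first two integrals matter. Modulo exact forms, the integrands in~\eqref{eq:moments} span all 1-forms with coefficients of degree at most 2. So we may use any affine coordinates in the plane on the Cartan group, and any affine coordinates with the same horizontal direction on the Engel group. Optimal trajectories exist, and the optimal time $\rho(g)$ from a fixed initial point to $g$ is continuous in $g$.

On both groups the maximum principle has the following form (see~\cite[Sections 6, 7]{L}). There are a Lipschitz curve $h=(h_1,h_2)$ and an affine function $B$ on the plane, not both zero, such that
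\begin{equation}
\label{eq:pmp}
	\dot h_1=-B(\gamma)u_2,\qquad \dot h_2=B(\gamma)u_1,\qquad
	\langle h,u\rangle=s_\Omega(h)=H=\mathrm{const}.
\end{equation}
Here $s_\Omega$ is the support function, and $B(\gamma)$ is the variable $h_3$ of~\cite{L}. On the Engel group $B$ depends only on $y$.

If $B(\gamma)\dot\gamma=0$ a.e.\ for a non-zero affine function $B$, then $B(\gamma)^2$ is constant, and $\gamma$ lies in a line. In particular, this happens when $H=0$. Otherwise we put $H=1$ and call $(\gamma,h,B)$ an \emph{extremal}. Then $h$ moves along the boundary of the polar set $\Omega^\polar$, and its generalized angle $\theta^\polar$ (the doubled sector area) satisfies $\dot\theta^\polar=B(\gamma)$. The energy
\begin{equation}
\label{eq:energy}
	E=\tfrac12B(\gamma)^2+\ell(h),\qquad\text{where}\quad \ell(h)=B'_yh_1-B'_xh_2,
\end{equation}
is constant. Denote by $E^-$ and $E^+$ the minimum and the maximum of $\ell$ on $\Omega^\polar$. An extremal \emph{rotates} if $E>E^+$ (this includes $B=\mathrm{const}\ne0$) and \emph{oscillates} if $E^-<E<E^+$.

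We need two general facts. The first one adapts an argument known in sub-Riemannian geometry~\cite{RT,A}.

\begin{defn}
	A point $g$ different from the initial one is \emph{regular} if there is a smooth function $\varphi\le\rho$ with $\varphi(g)=\rho(g)$.
\end{defn}

\begin{prop}
\label{prop:regular}
	Regular points are dense. All optimal paths to a regular point are extremals with the same $B$ and the same $h(0)$.
\end{prop}

\begin{proof}
	Let $g_*$ differ from the initial point. The minimum points of $\rho(g)+\varepsilon^{-1}|g-g_*|^2$ tend to $g_*$ as $\varepsilon\to+0$, and they are regular for small $\varepsilon$.

	An optimal trajectory to a regular point $g$ minimizes $T-\varphi(g(T))$ among trajectories with free time and free end. By the transversality conditions it satisfies the maximum principle with $H=1$ and with the final covector $d\varphi(g)$. This covector determines $B$ and $h(T)$. By~\eqref{eq:pmp}, the difference $h(T)-h(0)$ depends only on $B$ and $g$.
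\end{proof}

\begin{prop}
\label{prop:limit}
	Let $\Omega_j\to\Omega$ in the Hausdorff metric and $g_j\to g$. Let $\gamma_j$ be optimal paths to $g_j$ for $\Omega_j$. Suppose that no optimal path to $g$ for $\Omega$ lies in a line. Then $\gamma_j$ are paths of extremals for large $j$. Any sequence of such extremals $(\gamma_j,h_j,B_j)$ has a subsequence converging uniformly to an optimal extremal to $g$ for $\Omega$.
\end{prop}

\begin{proof}
	The optimal times converge, since $(1-o(1))\Omega\subset\Omega_j\subset(1+o(1))\Omega$. We identify the time intervals by linear rescaling. Along a subsequence $\gamma_j\to\gamma$ uniformly and $\dot\gamma_j\to\dot\gamma$ weakly, and $\gamma$ is an optimal path to $g$. So for large $j$ the path $\gamma_j$ does not lie in a line, and $H\ne0$.

	The curves $h_j$ are uniformly bounded. If $\|B_j\|\to\infty$ along a subsequence, then by~\eqref{eq:pmp} a limit point $\tilde B$ of $B_j/\|B_j\|$ satisfies $\tilde B(\gamma)\dot\gamma=0$, which is impossible. Hence $B_j$ are bounded, $h_j$ are uniformly Lipschitz, and we can pass to the limit in~\eqref{eq:pmp}.
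\end{proof}

For the rest of the section let $\Omega$ be an $n$-gon. Then $\Omega^\polar$ is an $n$-gon too. While $h$ is inside an edge of $\Omega^\polar$, the control equals the corresponding vertex of $\Omega$. We restate the description of extremals from~\cite[Section~8]{L} in terms of paths.

If $B\equiv0$, then $h$ is constant and the control stays in one edge of $\Omega$. We use the following result of~\cite[Proposition~1]{ALS1}: \emph{a point of the Cartan group reached in time $T$ with $|u_1|\le1$, $u_2\equiv1$ is reached in the same time by a control of this form with at most 4 switchings}. A linear map takes any edge of $\Omega$ to this segment. So 4 switchings suffice when $B\equiv0$, on both groups.

If $B$ is not constant, we make an affine change of coordinates of determinant 1 such that $B=y$. It preserves the form of~\eqref{eq:pmp}, and $E=\frac12y^2+h_1$. If $y\equiv0$, in particular if $E=E^-$, then the control is constant. For a rotating extremal $h$, $u$, and $y$ are periodic, with $n$ switchings per period.

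Let $E^-<E\le E^+$. The part of $\partial\Omega^\polar$ where $h_1<E$ is an open arc. Denote by $m\le n-1$ the number of vertices on it, by $Q^+$ and $Q^-$ its upper and lower ends, and by $W\ge0$ the distance between them. An excursion of $\gamma$ into the half-plane $y>0$ is called an \emph{upper arch}. During it $h$ runs through the arc from $Q^+$ to $Q^-$, and the control takes $m+1$ distinct values $P_0,\dots,P_m$ for prescribed times. The vectors $P_0$ and $P_m$ are not horizontal. A \emph{lower arch} has the same control in reverse order. Both arches have the same horizontal displacement $d$. Since $dh_2=y\,dx$,
\[
	\int y\,dx=-W\ \text{ on an upper arch},\qquad \int y\,dx=W\ \text{ on a lower arch}.
\]
The path is a finite chain of arches, of which the first and the last may be incomplete. There are three possibilities.
\begin{itemize}
	\item $E<E^+$. Then $W>0$, and upper and lower arches alternate without pauses.
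	\item $E=E^+$ and $\Omega^\polar$ has a vertical edge on the right. Then $W>0$ and $m=n-2$. Before, between, and after the arches there may be \emph{singular segments}, on which $y=0$ and $u=(1/E^+,0)$. The point $h$ is at rest on them, so the arches still alternate.
	\item $E=E^+$ and $\Omega^\polar$ has a single rightmost vertex. Then $W=0$ and $m=n-1$. Singular segments may occur, and the order of arches is arbitrary.
\end{itemize}
Switchings inside arches are called \emph{inner}. Between two consecutive arches there are two switchings if a singular segment separates them. Otherwise there is one if the arches lie on the same side, and none if they lie on opposite sides.

In the case $W=0$ we have $d>0$. Indeed, if $d\le0$, close an upper arch by a segment of length $|d|$ directed to the right. The directions of the sides make one full turn in cyclic order, so we get a convex polygon. But its area is $W=0$.

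The corner or the horizontal segment where $y$ is maximal on an upper arch, or over a period of a rotating extremal, is called an \emph{upper turn}. \emph{Lower turns} are defined similarly. A path \emph{contains} a turn if the corresponding one or two switchings occur in $(0,T)$.

Now we describe three rearrangements of a path. None of them changes its ends or its duration.

\emph{Reversal.} Denote by
\[
	A(s,t)=\int_s^t\Big(y-\frac{y(s)+y(t)}2\Big)\,dx
\]
the oriented area between an arc and its chord. It is affine in $t$ on every segment of $\gamma$, since
\begin{equation}
\label{eq:area}
	2A'_t=(y(t)-y(s))u_1-(x(t)-x(s))u_2.
\end{equation}
Let us reverse the order of the control on $[s,t]$. If the origin is placed at the midpoint of the chord, the arc becomes $-\gamma(s+t-\cdot)$. So the first integral in~\eqref{eq:moments} over the arc changes its sign and the other two are preserved. Thus the end point in the group does not change if $A(s,t)=0$. This is one of Sachkov's reflections~\cite{S}; for the square it was used in~\cite{ALS1}.

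\emph{Transposition.} Let $\alpha$ and $\beta$ be adjacent arcs with horizontal chords. Let $d_\alpha,d_\beta$ be their displacements and $I_\alpha,I_\beta$ the integrals of $y\,dx$ over them. Replacing $\alpha\beta$ by $\beta\alpha$ shifts both arcs horizontally. So the first two integrals in~\eqref{eq:moments} are preserved, and the third one changes by
\begin{equation}
\label{eq:swap}
	d_\beta I_\alpha-d_\alpha I_\beta.
\end{equation}

\emph{Transfer.} Suppose that the path contains two upper turns or two lower turns. Their neighborhoods are horizontal translates of each other. Let $\varepsilon>0$ be small. If the turn is a point, let $\alpha$ be the arc cut off by the horizontal line at the distance $\varepsilon$ from it. If the turn is a segment, let $\alpha$ be its middle part of length $\varepsilon$. The path contains an arc $\alpha\beta\alpha$. The transfer with parameter $\varepsilon$ replaces it by $\alpha\alpha\beta$, and the transfer with parameter $-\varepsilon$ replaces it by $\beta\alpha\alpha$. By~\eqref{eq:swap}, only $\int xy\,dx$ changes, and the change is an odd continuous function of the parameter. At the place from which $\alpha$ is taken, the new path has a turn of wrong height or wrong length. So it is not an extremal with the same $B$ and $h(0)$.

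\section{The Cartan group}
\label{sec:cartan}

In this section we obtain the upper bounds. By Proposition~\ref{prop:regular}, optimal paths to a regular point have the following property.
\begin{itemize}
	\item[$(*)$] If two of them coincide on $[0,s]$ and $h(s)$ is not a vertex of $\Omega^\polar$, then they have the same control $u(s+0)$.
\end{itemize}
In particular, reversal shows that if $h(s)$ is not a vertex, $t>s$, and $A(s,t)=0$, then $u(t-0)=u(s+0)$.

\begin{prop}
\label{prop:forbidden}
	Let $\Omega$ be a polygon, and let $\gamma$ be an optimal path to a regular point of the Cartan group, with $B\not\equiv0$ and a non-constant control.
	\begin{enumerate}
		\item[\rm(i)] The path cannot contain two upper turns and two lower turns.
		\item[\rm(ii)] If $W>0$ and the path contains a singular segment and a complete arch, then it contains at most one upper turn and at most one lower turn.
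		\item[\rm(iii)] If $W>0$ and there are no singular segments, then $y$ has at most three zeros in $(0,T)$.
		\item[\rm(iv)] If $W=0$, then the path cannot contain all $2m$ inner switchings of two consecutive arches lying on opposite sides.
	\end{enumerate}
	Statement {\rm(iv)} also holds on the Engel group.
\end{prop}

\begin{proof}
	(i) Make a transfer with parameter $\varepsilon$ between the upper turns, and then a transfer with parameter $\delta$ between the lower turns. The total change $F(\varepsilon,\delta)$ of $\int xy\,dx$ is continuous, and $F(-\varepsilon,0)=-F(\varepsilon,0)$. Hence $F$ has a zero on any small half-circle $\varepsilon^2+\delta^2=r^2$, $\delta\ge0$. The corresponding path is optimal and leads to the same point. This contradicts Proposition~\ref{prop:regular}.

	(ii) Some singular segment is adjacent to a complete arch. We repeat the previous argument, but instead of the second transfer we transpose this arch with a piece of length $\delta\ge0$ of the segment. By~\eqref{eq:swap}, $F(0,r)=\pm rW\ne0$. So $\varepsilon\ne0$ at the zero of $F$, and we get the same contradiction.

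	(iii) Let $t_1<t_2<t_3<t_4$ be consecutive zeros in $(0,T)$. If $d=0$, transpose the arches on $[t_1,t_2]$ and $[t_2,t_3]$. By~\eqref{eq:swap} the end point is preserved, but the arches no longer alternate.

	Let $d\ne0$. The control has the same value $P$ near $t_1$ and near $t_3$. Within $(t_2,t_4)$ it takes this value only on one closed interval $\Delta\ni t_3$. We have
	\[
		A(t_1,t_2)=A(t_1,t_4)=\pm W\ne0,\qquad A(t_1,t_3)=0,
	\]
	and $A'_t(t_1,t_3)\ne0$ by~\eqref{eq:area}. So there is $t'\in\Delta$ such that the signs of $A(t_1,\cdot)$ at $t_2,t',t_4$ alternate. The same is true for $A(s,\cdot)$ if $s$ is slightly greater than $t_1$, and then $h(s)$ is not a vertex. The function $A(s,\cdot)$ has two zeros in $(t_2,t_4)$. It is affine and non-zero on $\Delta$, so one of these zeros $t$ lies outside $\Delta$. Then $u(t-0)\ne P$, contrary to $(*)$.

	(iv) Extend the two arches to complete ones, and place the origin at the beginning of the first of them. Together with the singular segment of length $\sigma\ge0$ between them, they form a centrally symmetric arc. Its first and last segments have the same control $P$, which occurs nowhere else on the arc.

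	Choose an instant $s$ of the original path inside the first segment. Since $W=0$, at the end $t$ of either arch we have $A(s,t)=-\frac12y(s)x(t)$. Here $x(t)$ equals $d$ or $2d+\sigma$, and $d>0$, so these two values have the same sign. The function $A(s,\cdot)$ is affine on the last segment and vanishes at the point symmetric to $\gamma(s)$. So it has the opposite sign at the beginning of that segment. Hence it has a zero $t$ between the end of the first arch and the last inner switching of the second one. This instant belongs to the original path, and $u(t-0)\ne P$, contrary to $(*)$. This argument is valid on both groups.
\end{proof}

\begin{thm}
\label{thm:upper}
	Let $\Omega$ be a convex $n$-gon and $0\in\Int\Omega$. Then $N_C(\Omega)\le4n-5$. If $\Omega=-\Omega$, then $N_C(\Omega)\le\frac72n-4$.
\end{thm}

\begin{proof}
	The set of points reached by optimal controls with at most $N$ switchings is closed, since $\Omega$ is compact and $\rho$ is continuous. So it suffices to consider a regular point. We may assume that $B\not\equiv0$ and that the control is not constant.

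	A rotating extremal has at most $2n$ switchings by (i), because any $2n+1$ consecutive switchings contain each turn twice. For the other extremals, let $k$ be the number of complete arches.

	(a) Let $W>0$, with no singular segments. By (iii) the path meets at most four arches. By (i) it cannot contain all their inner switchings. So there are at most $4m-1\le4n-5$ switchings.

	(b) If $k=0$, then there are at most $2m+2\le2n$ switchings.

	(c) Let $W>0$ and $k\ge1$, with a singular segment. Then $m=n-2$, and $k\le2$ by (ii). If $k=1$, there are at most $3m+4=3n-2$ switchings. Let $k=2$. By (ii) the incomplete arches contain no turns, so each has at most $m-1$ inner switchings. The arc from the beginning of the first complete arch to the end of the second one has $\int y\,dx=0$. By~\eqref{eq:swap}, we can transpose it with the singular segment preceding it, if there is one. After that there are at most $2(m-1)+2m+4=4n-6$ switchings.

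	(d) Let $W=0$ and $k\ge1$. A complete arch has zero area. So it can be reversed, which moves it to the other side, and it can be transposed with singular segments. Both operations give optimal paths to the same point. Hence (iv) implies that $k=1$ and that the initial incomplete arch, if there is one, has at most $m-1$ inner switchings. Put the complete arch immediately after it and on the opposite side, or at the beginning of the path if there is no such arch. We get at most $(m-1)+m+2+m=3n-2$ switchings.

	The numbers $4$, $2n$, and $3n-2$ do not exceed $4n-5$ for $n\ge3$. This proves the first bound.

	Now let $\Omega=-\Omega$, so $n\ge4$. The same three numbers do not exceed $\frac72n-4$, and it remains to revisit case (a) and case (c) with $k=2$. During an arch $h$ does not meet the rightmost face of $\Omega^\polar$. So if $h$ passes two opposite vertices during one arch, then by symmetry it passes the whole leftmost face between them, and the arch contains a turn.

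	In case (a), it follows from (i) that a pair of opposite vertices gives at most 7 switchings. Moreover, the leftmost and rightmost faces together give at most 3 switchings if they are vertices, and at most 7 if they are edges. The total is at most $7(\frac n2-1)+3=\frac72n-4$. In case (c) with $k=2$, an incomplete arch has at most $(\frac n2-2)+1$ inner switchings, and the total is at most $(n-2)+2m+4=3n-2$.
\end{proof}

\section{Lower bounds on the Cartan group}
\label{sec:lower}

Call a path \emph{monotone} if both its coordinates are non-decreasing. The end point of our example lies just outside the set reached by monotone paths. To locate the boundary of this set we use the following inequality. (The sum of the same two integrals was maximized, in the discrete setting, by Ahlswede and Katona~\cite{AK}.)

\begin{prop}
\label{prop:young}
	Let $R\subset[0,1]^2$ be the region under the graph of a non-increasing function. Denote by $a(y)$ the lengths of its rows and by $b(x)$ the heights of its columns. If the area $D$ of $R$ is greater than $\frac12$, then
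	\[
		\int_0^1a^2\,dy\cdot\int_0^1b^2\,dx\le D^3.
	\]
	Equality holds if and only if $R$ is a rectangle up to a null set.
\end{prop}

\begin{proof}
	Let $R'=[0,1]^2\setminus R$ and $J=\iint_{R'}a(y)b(x)$. Then $\iint_Ra=\int a^2dy$, $\iint_Rb=\int b^2dx$, and $\iint_Rab=D^2-J$. Therefore
	\begin{equation}
	\label{eq:cov}
		\int a^2dy\int b^2dx-D(D^2-J)=\int\big(a(y')-a(y)\big)\big(b(x)-b(x')\big),
	\end{equation}
	where the last integral is taken over all pairs $(x,y),(x',y')\in R$ with $x<x'$. The pairs with $(x',y)\in R$ cancel under the exchange $y\leftrightarrow y'$. For a fixed point $(x',y)\in R'$, the variables $x$ and $y'$ run over $[0,a(y)]$ and $[0,b(x')]$. The two factors then lie in $[0,1-a(y)]$ and $[0,1-b(x')]$. So the right-hand side of~\eqref{eq:cov} is at most
	\[
		\iint_{R'}ab(1-a)(1-b).
	\]

	Fix $x$, and put $b=b(x)$ and $\mu=\int_b^1a\,dy$. Then $\mu\ge D-b$. By the Cauchy--Schwarz inequality,
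	\[
		(1-b)\int_b^1a(1-a)\,dy\le(1-b)\mu-\mu^2\le(1-D)\mu.
	\]
	Multiplying by $b$ and integrating in $x$, we see that~\eqref{eq:cov} is at most $(1-D)J$. Thus
	\[
		\int a^2dy\int b^2dx\le D^3-(2D-1)J.
	\]
	If $J=0$, then $R$ coincides with $\{b>0\}\times\{a>0\}$ up to a null set. For a rectangle the equality is immediate.
\end{proof}

Consider a monotone path from $(0,0)$ to $(X,Y)$, where $X,Y>0$. The map $(x,y)\mapsto(1-x/X,\,y/Y)$ takes the region under it to a set $R$ as above, and
\[
	D=\frac{\int y\,dx}{XY},\qquad
	\int b^2=\frac{\int y^2dx}{XY^2},\qquad
	\int a^2=\frac{\int(X-x)^2dy}{X^2Y}.
\]
These three numbers, together with $X$ and $Y$, are coordinates of the end point in the Cartan group. Take a staircase that goes right, up, right, and up by $l_1,l_2,l_3,l_4$. For it $R$ is a rectangle, and $D>\frac12$ means that $l_4<l_2(l_3-l_1)/(l_3+l_1)$. Under this condition Proposition~\ref{prop:young} has two consequences.
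\begin{itemize}
	\item The staircase is the only monotone path to its end point, up to parametrization.
	\item Arbitrarily close to this end point there are points that no monotone path reaches: it suffices to increase $\int y^2dx$ slightly.
\end{itemize}
The second statement is the one observed numerically in the remark after Theorem~7 of~\cite{ALS1}.

Fix $0<\varepsilon<\frac12$, and let $\gamma_0$ be the staircase with
\[
	(l_1,l_2,l_3,l_4)=(1-\varepsilon,\ \varepsilon,\ 1,\ \varepsilon^2/3).
\]
For it $1/D=(2-\varepsilon)(1+\varepsilon/3)<2$. Denote its end point in the group by $g_0$. Let $\Omega_0$ be either the triangle with vertices $(1,0)$, $(0,1)$, $(-1,-1)$, or the square $|u_1|+|u_2|\le1$. Any path to $g_0$ takes time at least $X+Y=2+\varepsilon^2/3$, and equality forces it to be monotone. Hence $\gamma_0$ is the only optimal path to $g_0$.

Put $\kappa=3$ for the triangle and $\kappa=2$ for the square. The polygon $\Omega_0^\polar$ has consecutive vertices
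\[
	Q_0=(1,1-\kappa),\qquad Q_1=(1,1),\qquad Q_2=(1-\kappa,1).
\]
Let $e_0=[Q_0,Q_1]$ and $e_+=[Q_1,Q_2]$, and let $e_-$ be the other edge at $Q_0$.

Let us find all extremals $(\gamma_0,h,B)$. At the three corners $h=Q_1$. By~\eqref{eq:pmp}, $B$ vanishes at the midpoints of the second and third segments, so
\[
	B=\lambda\Big(x-\frac y\varepsilon-\frac12+\varepsilon\Big).
\]
For $\lambda\ne0$ the function $B(\gamma_0)$ changes its sign at $t_1=\frac12-\varepsilon$, $t_2=1-\frac\varepsilon2$, and $t_3=\frac32$. On the horizontal segments containing $t_i$, $i=1,3$, and on the vertical segments, we have respectively
\[
	h=\Big(1,\ 1-\frac\lambda2\big(\tfrac14-(t-t_i)^2\big)\Big)
	\qquad\text{and}\qquad
	h=\Big(1-\frac{\lambda\eta(\varepsilon-\eta)}{2\varepsilon},\ 1\Big),
\]
where $\eta$ is the distance from the beginning of the segment. Thus $0\le\lambda\le8\kappa$. The point $h$ stays in $e_0\cup e_+$ and never reaches $Q_2$. It reaches $Q_0$ only when $\lambda=8\kappa$, at the instants $t_1$ and $t_3$. We call the extremal with $\lambda=8\kappa$ \emph{critical}. For it $\ell(h)=-\lambda(h_1/\varepsilon+h_2)$, and
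\begin{equation}
\label{eq:levels}
	\ell(Q_1)<\ell(Q_0)=E<\ell(Q)\quad\text{for all other vertices $Q$ of }\Omega_0^\polar.
\end{equation}

\begin{prop}
\label{prop:itinerary}
	Let $g_j\to g_0$ be points that no monotone path reaches. Then any optimal extremals $(\gamma_j,h_j,B_j)$ to $g_j$ for $\Omega_0$ converge to the critical one. For large $j$ the point $h_j$ avoids $Q_2$ and visits the interiors of the edges
	\begin{equation}
	\label{eq:itinerary}
		e_0,\ e_-,\ e_+,\ e_-,\ e_+
	\end{equation}
	in this order.
\end{prop}

\begin{proof}
	The path $\gamma_j$ is not monotone, so $h_j$ leaves the open arc $(Q_0,Q_1]\cup[Q_1,Q_2)$. The same is true for any limit extremal given by Proposition~\ref{prop:limit}. Hence every such limit is the critical extremal.

	Let $j$ be large, and let $E_j$ and $\ell_j$ be defined by~\eqref{eq:energy}. We have $\ell_j(h_j)\le E_j$, and the strict inequalities in~\eqref{eq:levels} persist. So the extremal oscillates, and $h_j$ avoids all vertices except $Q_0$ and $Q_1$. An oscillating extremal is at a vertex only at isolated instants. Since $\gamma_j$ is not monotone, $h_j$ must enter the interior of $e_-$, and therefore $E_j>\ell_j(Q_0)$.

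	The function $B_j(\gamma_j)$ vanishes at some instants near $t_1$ and $t_3$. At these instants $h_j$ is close to $Q_0$ and $\ell_j(h_j)=E_j>\ell_j(Q_0)$. As $\ell_j\le\ell_j(Q_0)$ on $e_0$, the point $h_j$ is then inside $e_-$. By convergence, it is inside $e_0$ at the initial instant, and inside $e_+$ at $t_2$ and at the final instant.
\end{proof}

\begin{thm}
\label{thm:lower}
	For every $n\ge3$ there are a convex $n$-gon $\Omega$ with $0\in\Int\Omega$ and a point $g$ of the Cartan group such that every optimal control from the identity to $g$ has at least $4n-5$ switchings.
\end{thm}

\begin{proof}
	Let $\Omega_0$ be the triangle. By Propositions~\ref{prop:limit} and~\ref{prop:itinerary}, we can fix a point $g$ near $g_0$ with the following properties. No optimal path to $g$ lies in a line, and every optimal extremal to $g$ avoids $Q_2$ and follows~\eqref{eq:itinerary}.

	For $n>3$, cut off the vertex $Q_0$ of $\Omega_0^\polar$ by a convex broken line with $n-2$ vertices lying in the $\delta$-neighborhood of $Q_0$. For $n=3$, leave the triangle as it is. Let $\Omega$ be the polar of the resulting $n$-gon. We keep the names $e_0,e_\pm$ for the three long edges. Avoiding $Q_2$ and following~\eqref{eq:itinerary} are open conditions. So, by Proposition~\ref{prop:limit}, they hold for every optimal extremal to $g$ for $\Omega$ if $\delta$ is small enough.

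	On its way from $e_0$ to $e_-$ the point $h$ passes $n-2$ vertices. On each of its three passages between $e_-$ and $e_+$ it passes $n-1$ vertices. Different edges correspond to different values of the control. So the number of switchings is at least
	\[
		(n-2)+3(n-1)=4n-5.\qedhere
	\]
\end{proof}

\begin{thm}
\label{thm:sym}
	There is a constant $C$ such that for every even $n\ge4$ some centrally symmetric $n$-gon $\Omega$ satisfies $N_C(\Omega)\ge3n-C$.
\end{thm}

\begin{proof}
	We use the following result for the unit disc~\cite[Theorem~1.4 and Lemma~2.9]{AH}: \emph{if the pendulum oscillates with amplitude $\theta_0$ and $\sin(\theta_0/2)<k_0\approx0.909$, then the cut time is greater than the period $\tau$}. Take $\theta_0=2\pi/3$. Measure the angle $\theta$ of $h$ from the stable equilibrium, and let $\theta(0)=\theta_0$. For small $\delta>0$ the arc $-\delta\le t\le\tau+\delta$ ends before its cut time. Since optimal paths for the disc are analytic, it is the only optimal path between its ends. It determines $h=\dot\gamma$, and its curvature determines $B$.

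	Fix a closed interval $\Theta$ of positive length in $(\max\{\theta(\delta),\pi/3\},\theta_0)$. Along the arc, $\theta$ crosses $\Theta$ four times and $\Theta-\pi$ twice. By Proposition~\ref{prop:limit}, at least as many crossings occur on all optimal extremals between the same points when $\Omega$ is close to the disc. Take a sufficiently fine symmetric polygon inscribed in the unit circle, with $n_0$ vertices. For $n\ge n_0$, add $(n-n_0)/2$ points of the circle with angles in $\Theta$, together with their opposites. Let $\Omega^\polar$ be the convex hull. Then $N_C(\Omega)\ge3(n-n_0)$, so we may take $C=3n_0$.
\end{proof}

\section{Martinet's problem and the Engel group}

On the Engel group every transposition preserves the end point. This gives a stronger restriction on optimal paths.

\begin{thm}
\label{thm:engel}
	Let $\Omega$ be a convex $n$-gon and $0\in\Int\Omega$. Then $N_M(\Omega)\le N_E(\Omega)\le2n-1$.
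\end{thm}

\begin{proof}
	An optimal path of Martinet's problem may be replaced by any optimal path with the same end point in the Engel group. This gives the first inequality. For the second one it again suffices to consider a regular point, $B\not\equiv0$, and a non-constant control.

	We claim that $h$ does not pass a vertex of $\Omega^\polar$ twice with the same non-zero sign of $B(\gamma)$. Otherwise $\gamma$ has two corners with the same height and the same adjacent controls. At least one of these controls is not horizontal. So a horizontal line containing no corners is crossed in the same direction at some instants $t_1<t_3$, where $h(t_1)$ is not a vertex. It is crossed in the opposite direction at some $t_2\in(t_1,t_3)$. The transposition of the arcs on $[t_1,t_2]$ and $[t_2,t_3]$ contradicts $(*)$.

	Hence a rotating extremal has at most $n$ switchings, and any other one has at most $2m$ inner switchings. We can merge all singular segments into one by transpositions. If $W>0$, the total is at most $2m\le2n-2$ without singular segments, and at most $2m+2=2n-2$ with them.

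	Let $W=0$, so $m=n-1\ge2$. If there is a complete arch, it can be reversed. By the claim no other arch has inner switchings, and the total is at most $m+3\le2m+1$. Otherwise the path meets at most two arches. They have at most $m$ inner switchings if they lie on the same side, and at most $2m-1$ by Proposition~\ref{prop:forbidden}(iv) if they lie on opposite sides. So the total is at most $2m+1=2n-1$.
\end{proof}

The lower bound uses a family of calibrations, one for each value of $\max|y|$. Calibrations of a similar form appear in the sub-Riemannian case in~\cite{BM}.

\begin{thm}
\label{thm:martinet}
	For every $n\ge3$ there are a convex $n$-gon $\Omega$ with $0\in\Int\Omega$ and two points in Martinet's problem such that the optimal trajectory from the first to the second is unique and has $2n-1$ switchings.
\end{thm}

\begin{proof}
	Take a concave piecewise linear function $f$ on $[-1,0]$ with $n-1$ links, such that $f(p)=1+p$ for $p\le-\frac1{16}$ and $f(0)=0$. The set
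	\[
		K=\{(p,q):-1\le p\le0,\ 0\le q\le f(p)\}
	\]
	is an $n$-gon. Let $\Omega^\polar$ be a translate of $K$ with the origin in its interior. The least time needed to traverse a path is $\int s_{\Omega^\polar}(\dot\gamma)\,dt$. It differs from $L(\gamma)=\int s_K(\dot\gamma)\,dt$ by a term that depends only on the ends. So we minimize $L$.

	Put $\psi(y)=f(-y^2)$ and $\Psi(r)=\int_0^r\psi\,dy$. The function $1-y^2-\psi(y)$ takes values in $[0,1]$ and vanishes for $|y|\ge\frac14$. So its integral $c$ over $[0,1]$ is at most $\frac14$, and
	\begin{equation}
	\label{eq:Psi}
		\Psi(r)\ge r-\frac{r^3}3-c\quad\text{for }0\le r\le1,\qquad\text{with equality for }r\ge\tfrac14.
	\end{equation}

	Define a path $\gamma_*$ as follows. It rises from $y=-\frac12$ to $y=1$ according to the law $dx=-f'(-y^2)\,dy$, with a unit segment directed to the right inserted at $y=0$. Then it descends vertically to $y=\frac34$. This path consists of $(n-1)+1+(n-1)+1=2n$ segments. Integration by parts gives
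	\[
		\int_{\gamma_*}y^2dx=\frac12\int_{-1/2}^1y\,\psi'(y)\,dy=c-\frac38.
	\]

	Let $\gamma$ be any path with the same ends and the same value of $\int y^2dx$. Put $M=\max|y|\ge\frac34$. The points $(-y^2/M^2,\psi(y/M))$ and $(-y^2/M^2,0)$ belong to $K$, so
	\begin{equation}
	\label{eq:calibration}
		s_K(\dot\gamma)\ge-\frac{y^2}{M^2}\,\dot x+\psi\Big(\frac yM\Big)\max\{\dot y,0\}.
	\end{equation}
	If $y$ attains the value $M$, then every level in $(-\frac12,M)$ is crossed upwards. The integral of the last term is then at least $M\Psi(\frac1{2M})+M\Psi(1)$. If $y$ attains $-M$, then every level in $(-M,\frac34)$ is crossed upwards, and the integral is strictly greater than this. Using~\eqref{eq:Psi}, we obtain
	\[
		L(\gamma)\ge\frac{\frac38-c}{M^2}+\frac12-\frac1{24M^2}+M\Big(\frac23-2c\Big)
		=\frac12+\Big(\frac13-c\Big)\Big(\frac1{M^2}+2M\Big).
	\]
	The right-hand side has its only minimum at $M=1$. For $\gamma_*$ all the inequalities are equalities, so $\gamma_*$ is optimal.

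	For any other optimal path they are equalities too. Then $M=1$. Since $\psi>0$ for $0<|y|<1$, the coordinate $y$ is non-decreasing until it reaches 1 and non-increasing afterwards. Where $\dot y\ne0$, equality in~\eqref{eq:calibration} prescribes a.e.\ the same direction as on $\gamma_*$. Where $\dot y=0$, it allows motion to the right only at $y=0$ and motion to the left only at $y=1$. The value of $\int y^2dx$ excludes the latter motion, and the final value of $x$ fixes the length of the former. Hence the path is $\gamma_*$.
\end{proof}

\section{Periodic extremals for smooth sets \texorpdfstring{$\Omega$}{Omega}}
\label{sec:periods}

For a smooth strictly convex set $\Omega$ there are no switchings. The analogous question is for how many periods of the pendulum an extremal can stay optimal.

\begin{thm}
	Let $\Omega$ be a strictly convex compact set with $C^1$ boundary and $0\in\Int\Omega$. Then a rotating or oscillating extremal on the Cartan group with pendulum period $\tau$ is not optimal on any interval longer than $2\tau$.

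	Conversely, for every $\nu<2$ there is a centrally symmetric set $\Omega$, with $C^\infty$ boundary of positive curvature, for which some oscillating extremal is optimal on an interval longer than $\nu\tau$.
\end{thm}

\begin{proof}
	Use the coordinates of Section~\ref{sec:extremals}, in which $B=y$ or $B$ is constant. The functions $u$ and $y$ are $\tau$-periodic~\cite[Section~8]{L}. The component $u_2$ vanishes only when $h$ is the leftmost or the rightmost point of $\Omega^\polar$. So $y$ has one maximum and one minimum per period, and $\dot y\ne0$ between them. An interval longer than $2\tau$ contains two maxima and two minima in its interior.

	The two transfers from the proof of Proposition~\ref{prop:forbidden}(i) give a path with the same duration and the same end point in the group. At the place from which an arc is removed, $u_2$ jumps between values of opposite signs. But an optimal path that does not lie in a line has a continuous control, since $h$ is continuous and non-zero and $\Omega$ is strictly convex. So the new path is not optimal, and neither is the original one.

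	For the second statement, let $\Omega_0$ be the square from Section~\ref{sec:lower}. First choose a point $g$ near $g_0$ that no monotone path reaches. Then choose a symmetric set $\Omega$ near $\Omega_0$ with $C^\infty$ boundary of positive curvature. By Propositions~\ref{prop:itinerary} and~\ref{prop:limit}, an optimal extremal to $g$ for $\Omega$ can be made arbitrarily close to the critical one. By~\eqref{eq:levels} it oscillates. The function $B(\gamma)$ has two zeros per period, and it vanishes near each of $t_1,t_2,t_3$. Therefore
	\[
		\tau\le t_3-t_1+o(1)=1+\varepsilon+o(1),\qquad T=2+\frac{\varepsilon^2}3+o(1).
	\]
	It remains to choose $\varepsilon$ so that $2/(1+\varepsilon)>\nu$.
\end{proof}

\end{document}
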